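# The Exact Limits of Collaborative Filtering with Attributes: Optimal Operator Estimation by Spectral Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest prediction error achievable in collaborative filtering (CF) with kernels, and we show that trace norm regularization achieves it. Ratings are noisy values of a low-rank operator whose user and object factors are Gaussian processes. The two kernels and the rated pairs are arbitrary, apart from norm conditions that place the problem in a high-noise regime. The rank may grow. We prove that the Bayes risk is given asymptotically by a fixed point of two coupled kernel regressions. We then prove that a single convex trace norm problem, with explicitly corrected kernels and a rescaled solution, attains this risk with the exact constant. The method does not use the rank. Matrix completion on an arbitrary graph, multi-task learning, and combinations of attribute and Dirac kernels are special cases.

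## 1. Introduction

A recommender system sees the ratings that some users gave to some objects, and must predict other ratings. A standard approach fits a matrix of low rank or small trace norm (Srebro et al., 2005). Abernethy et al. (2009) extended it to users and objects described by kernels, so that the unknown becomes an operator and the regularizer a function of its singular values. Their experiments show that accuracy depends on how attributes and identities are mixed in the kernels. They closed by asking for a theory of norm and rank regularization in this setting.

One line of later work bounds the error up to constant or logarithmic factors. It shows that the trace norm should be reweighted when sampling is uneven (Salakhutdinov and Srebro, 2010; Foygel et al., 2011), and also when attributes are present (Ledent et al., 2021). Such bounds cannot tell whether a given method extracts all the information in the data.

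A second line computes the Bayes risk exactly. This has been done for fully observed matrices (Miolane, 2017; Lelarge and Miolane, 2019; Pourkamali et al., 2024), for noise levels with a block structure or a limiting profile (Barbier et al., 2016; Behne and Reeves, 2022; Guionnet et al., 2022), and for noise with a product covariance (Zhang and Mondelli, 2024). These analyses reduce the problem to a fixed number of order parameters, or to limits of such systems. A general CF problem has no such reduction. Its rating graph may be irregular, poorly connected, and related to the attributes in any way.

Our main contribution is an exact solution of the general problem, for Gaussian factors in the high-noise regime. It has two parts.

* The Bayes risk is an explicit function of the two Gram matrices. We assume no randomness, expansion, block structure or limit for the rated pairs.
* The convex estimator of Abernethy et al. attains this risk after two changes. Each kernel is replaced by a posterior covariance kernel, and the solution is multiplied by a scalar.

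In this model, therefore, no rank constraint, other penalty or amount of computation improves asymptotically on the trace norm. This contrasts with the worst-case hardness of matrix completion (Hardt et al., 2014). To our knowledge, both parts are new even for matrix completion on a general graph without attributes. Several of the works above allow non-Gaussian factors, which we do not.

Section 2 defines the model, the risk formula and the estimator. Section 3 works out special cases. Section 4 states the theorems and explains the argument, and Section 5 discusses computation. The proofs are in the appendices.

## 2. Learning random operators with spectral regularization

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the trace norm, $\|\cdot\|_2$ for the Frobenius norm, and $\circ$ for the entrywise product. The vector of diagonal entries of $M$ is $\operatorname{diag}(M)$. The diagonal matrix built from a vector $q$, or from the diagonal of $M$, is $\operatorname{Diag}(q)$ or $\operatorname{Diag}(M)$.

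### 2.1 A Bayesian CF formulation

The *design* is a deterministic list of $N$ pairs $(x_i,y_i)$ of nonzero vectors, representing users and objects in two Hilbert spaces. Users and objects may recur. We identify the spans of the $x_i$ and of the $y_i$ with $\mathbb R^{m_{\mathcal X}}$ and $\mathbb R^{m_{\mathcal Y}}$. Let $X$ and $Y$ have rows $x_i^\top$ and $y_i^\top$, so that the Gram matrices are $K=XX^\top$ and $G=YY^\top$. An operator $F$ predicts the vector $f_F=(x_i^\top Fy_i)_{i\le N}$.

The ratings are
$$t=f+g,\qquad f_i=x_i^\top UV^\top y_i, \tag{1}$$
where $U\in\mathbb R^{m_{\mathcal X}\times r}$, $V\in\mathbb R^{m_{\mathcal Y}\times r}$ and $g\in\mathbb R^N$ have independent standard Gaussian entries. Thus the $r$ user factors and the $r$ object factors are Gaussian processes with covariances $K$ and $G$, as in Zhou et al. (2012). A noise variance $\tau^2$ is handled by dividing the ratings and both kernels by $\tau$.

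### 2.2 Asymptotic regime

Define
$$D_{\mathcal X}=\sum_iG_{ii}\,x_ix_i^\top,\qquad D_{\mathcal Y}=\sum_iK_{ii}\,y_iy_i^\top,\qquad T=\sum_iK_{ii}G_{ii},\qquad \delta=r\,\|K\circ G\|.$$
The signal energy is $\mathbb E\|f\|^2=rT$. Throughout, we consider any sequence of designs and ranks with $N\to\infty$ such that, for fixed constants $L,T_0>0$,
$$\|D_{\mathcal X}\|\le L,\qquad\|D_{\mathcal Y}\|\le L,\qquad T\ge T_0,\qquad \delta\log^4N\to0. \tag{2}$$

The matrix $D_{\mathcal X}$ is the expected information about a user factor when the other factors are known. Bounding it keeps the problem at the scale where factors can be learned only in part.

The matrix $rK\circ G$ is the covariance of $f$. The last condition therefore says that no fixed linear combination of ratings rises above the noise. Every estimator linear in $t$, including Hilbert–Schmidt regularization with any kernels, then has risk at least $rT/(1+\delta)$. Whatever is learned must come from the low rank.

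### 2.3 Two coupled regressions

**Definition 1.** *Let $(p,q)$ be the largest solution in $\mathbb R_+^N\times\mathbb R_+^N$ of*
$$p=\operatorname{diag}\big(K-(I+K\operatorname{Diag}(q))^{-1}K\big),\qquad q=\operatorname{diag}\big(G-(I+G\operatorname{Diag}(p))^{-1}G\big). \tag{3}$$
*The* limiting risk *of the design is*
$$\mathcal R=1-\frac1T\sum_{i=1}^Np_iq_i .$$

The largest solution exists by Appendix B. Here $p_i$ is the variance explained at $x_i$ by Gaussian process regression with kernel $K$ and noise precisions $q$. The vector $q$ has the same meaning with users and objects exchanged.

### 2.4 Operator inference with corrected kernels

For $s>0$, let
$$W_{\mathcal X}=s^{-1}I+sD_{\mathcal X},\qquad W_{\mathcal Y}=s^{-1}I+sD_{\mathcal Y},\qquad \Omega_s(F)=\|W_{\mathcal X}^{1/2}FW_{\mathcal Y}^{1/2}\|_1 .$$
This is the ordinary trace norm penalty for the kernels with Gram matrices
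$$K_s=s\,(I+s^2K\operatorname{Diag}(G))^{-1}K,\qquad G_s=s\,(I+s^2G\operatorname{Diag}(K))^{-1}G. \tag{4}$$
Given an accuracy parameter $\gamma\in(0,1/2]$, our estimator is
$$\hat F_\gamma\in\frac1\gamma\,\arg\min_F\Big\{\tfrac12\|t-f_F\|^2+(1+\gamma^2)\,\Omega_{1-\gamma}(F)\Big\}. \tag{5}$$

## 3. Special cases and related approaches

In this section the noise variance is $\tau^2$.

### 3.1 Matrix completion

With two Dirac kernels and no repeated pair, the design is a bipartite graph with degrees $d_a$. Condition (2) holds if $\tau^2\gg r\log^4N$ and the largest degree is of order $\tau^2$. Equation (3) becomes
$$Q_a=\frac{\sum_{b\sim a}Q_b}{\tau^2+\sum_{b\sim a}Q_b},\qquad \mathcal R=1-\frac1N\sum_{\text{edges }ab}Q_aQ_b .$$
For block patterns, equations of this form appear in Behne and Reeves (2022). Here the graph is arbitrary.

As $\gamma\to0$, the penalty gives vertex $a$ the weight $1+d_a/\tau^2$. It is a smoothed weighted trace norm of the kind proposed by Foygel et al. (2011), and our results identify an optimal amount of smoothing.

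### 3.2 Multi-task learning

With a Dirac kernel on users, each user $a$ is a task. Let $\Sigma_a=\tau^{-2}\sum y_iy_i^\top$, summed over the ratings of that user. Then $\delta=r\max_a\|\Sigma_a\|$, and (3) becomes
$$Q_a=\frac{\operatorname{tr}\Sigma_aQ_{\mathcal Y}}{1+\operatorname{tr}\Sigma_aQ_{\mathcal Y}},\qquad Q_{\mathcal Y}=I-\Big(I+\sum_aQ_a\Sigma_a\Big)^{-1}.$$
The $\Sigma_a$ need not commute, so the order parameter is a full matrix of growing dimension.

### 3.3 Pairwise learning

If both kernels use attributes and every user rates every object, (3) reduces to two scalar equations. After a change of coordinates, the case $r=1$ is the model of Zhang and Mondelli (2024). The reduction generally fails once ratings are missing.

### 3.4 Mixtures of attribute and Dirac kernels

Suppose that users fall into groups of size $b$ with equal attributes, and that the attribute kernel indicates a common group. Following Abernethy et al., give it weight $\eta$ and give the Dirac kernel weight $1-\eta$. Do the same for objects, with parameters $b'$ and $\zeta$. Let each user rate $d$ objects and each object be rated $d'$ times.

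Then $p$ and $q$ are constant vectors, and $\mathcal R$ is the same for *every* graph with these degrees. By Proposition 3 below, $\mathcal R<1$ exactly when
$$dd'\,\big(1+\eta^2(b-1)\big)\big(1+\zeta^2(b'-1)\big)>\tau^4 .$$
The two factors in parentheses measure what the attributes are worth at the threshold.

## 4. Optimality theorems

All asymptotic statements hold along any sequence satisfying (2). The number $\mathcal R$ need not converge.

### 4.1 The Bayes risk

**Theorem 2.** *The minimum over all estimators $\hat f(t)$ satisfies*
$$\min_{\hat f}\ \frac{\mathbb E\|\hat f-f\|^2}{rT}=\mathcal R+o(1).$$
*The mutual information between $(U,V)$ and $t$ equals*
$$\frac r2\Big[\log\det(I+K\operatorname{Diag}(q))+\log\det(I+G\operatorname{Diag}(p))+\sum_i(K_{ii}-p_i)(G_{ii}-q_i)\Big]+o(rT).$$

The formula has a simple threshold.

**Proposition 3.** *For every design, $\mathcal R<1$ if and only if the largest eigenvalue of $(K\circ K)(G\circ G)$ exceeds $1$.*

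### 4.2 Optimality of the trace norm

**Theorem 4.** *For every fixed $\gamma\in(0,1/2]$, the estimator (5) satisfies*
$$\frac{\mathbb E\|f_{\hat F_\gamma}-f\|^2}{rT}\le\mathcal R+10\gamma+o(1).$$
*It is therefore asymptotically Bayes optimal if $\gamma\to0$ slowly enough.*

The same conclusions hold for ratings that were not observed.

**Corollary 5.** *Fix $\pi\in(0,1)$, and put each index in a training set $\mathcal S$ independently with probability $\pi$. Let $\mathcal R_{\mathcal S}$ be the limiting risk of the training design. Among predictors that see only the training ratings, the minimum of*
$$\frac1{(1-\pi)rT}\ \mathbb E\sum_{i\notin\mathcal S}(\hat f_i-f_i)^2$$
*is $\mathbb E\mathcal R_{\mathcal S}+o(1)$. It is attained up to $10\gamma+o(1)$ by (5), fitted on $\mathcal S$, with predictions clipped at $\pm\delta^{1/2}\log^{3/2}N$.*

### 4.3 The objective as a bound on the loss

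The usual analysis of a norm penalty bounds the dual norm of the noise. Our key estimate bounds the dual norm of *signal plus noise*, with constant one.

**Proposition 6.** *Fix $s,\varepsilon,k>0$. With probability $1-O(N^{-k})$, every operator $F$ satisfies*
$$\langle sf+g,\,f_F\rangle\le(1+\varepsilon)\,\Omega_s(F).$$

To see how it is used, note that $\hat F_\gamma$ minimizes
$$J(F)=\|f_F\|^2-\frac2\gamma\Big(\langle t,f_F\rangle-(1+\gamma^2)\,\Omega_{1-\gamma}(F)\Big).$$
Write $t=\gamma f+((1-\gamma)f+g)$ and apply Proposition 6 with $s=1-\gamma$ and $\varepsilon=\gamma^2/2$. For all $F$,
$$\|f_F-f\|^2+\gamma\,\Omega_{1-\gamma}(F)\le\|f\|^2+J(F). \tag{6}$$
So the convex objective bounds the true loss, up to a term independent of $F$. It remains to exhibit one operator with a small objective, and that operator may depend on the unobserved $U$, $V$ and $g$. Appendix D builds it from the resolvent of the noise. Appendix E uses the same construction to prove the matching lower bound.

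Several ingredients come from earlier work. We compare Gaussian matrices with their free models using Bandeira et al. (2023), and bound the free models as in Lehner (1999). For block models, a shift like the one by $D_{\mathcal X}$ and $D_{\mathcal Y}$ arises from linearized message passing (Pak et al., 2023). Its spectral transition was established by Mergny et al. (2024) and Bandeira et al. (2024). Proving optimality by integrating the error of an estimator follows Deshpande and Montanari (2014).

## 5. Algorithms

### 5.1 Computing the estimator

One forms the Gram matrices (4), solves a trace norm regularized least squares problem, and divides by $\gamma$. The problem has a semidefinite formulation of size polynomial in $N$. Neither $r$ nor the solution of (3) is needed.

Approximate minimization suffices. By (6), any $F$ with $J(F)\le\min\{0,\min J+\varepsilon rT\}$ satisfies Theorem 4 with an extra term $\varepsilon$. To compute $\mathcal R$, one iterates (3) from $p=\operatorname{diag}(K)$ and $q=\operatorname{diag}(G)$.

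### 5.2 The role of the two corrections

Take Dirac kernels, $r=1$, and a fully observed square block of side $\alpha\tau^2$ with $\alpha>1$. The matrix $X^\top\operatorname{Diag}(t)Y$ has singular values filling $[0,2\sqrt\alpha]$ and one outlier at $1+\alpha$. The optimal estimator keeps only the outlier and shrinks it to $\alpha-1$ (Gavish and Donoho, 2017). A soft threshold that removes the noise leaves at most $(\sqrt\alpha-1)^2$, which is too small. Estimator (5) thresholds at about $1+\alpha-\gamma(\alpha-1)$ and divides by $\gamma$, which gives the optimal value as $\gamma\to0$.

Now take two disjoint blocks, with $\alpha=2$ and $\alpha=9$. The first outlier, at $3$, lies below the second noise edge, at $6$. The uncorrected trace norm uses one threshold for both blocks. It either discards the first signal or keeps a fixed fraction of the second block's noise, whose energy is of larger order than $T$. A common rescaling cannot repair this. The corrected kernels give each block its own threshold.

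## 6. Conclusions

We have computed the Bayes risk of kernel CF for general kernels and rating patterns in the regime (2), and shown that a convex spectral penalty attains it. An optimal kernel for the penalty is obtained from the prior kernel by the explicit correction (4). No rank constraint is needed.

The results assume known kernels and Gaussian factors of equal strength. Condition (2) excludes low noise. It also excludes a fixed number of attribute directions that carry a fixed share of a diverging signal energy. Factors of unequal strength are a natural next case, and may call for spectral penalties other than the trace norm.

## Appendix A. Gaussian matrices and their free models

**Conventions.** Constants $c$ and the $O(\cdot)$ notation may depend on $L$, $T_0$ and any parameter declared fixed. An event is *typical* if it fails with probability $O(N^{-k})$ for every fixed $k$, where constants defining the event may depend on $k$. A bound holds typically "up to $o(1)$" if it is typical with any fixed $\varepsilon>0$ in place of $o(1)$.

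Since $rT\le N\delta$, we have $r=O(N)$. The variables whose expectations we take are dominated by Gaussian polynomials of bounded degree with second moments $N^{O(1)}$. The complement of a typical event therefore contributes $o(1)=o(rT)$ to these expectations.

**Notation.** We view $x_i$ and $y_i$ as vectors in the two summands of $\mathbb R^{m_{\mathcal X}}\oplus\mathbb R^{m_{\mathcal Y}}$, and "block diagonal" refers to this sum. Put
$$E_i=x_iy_i^\top+y_ix_i^\top,\qquad S(\beta)=\sum_i\beta_iE_i,\qquad \Phi(M)=\sum_iE_iME_i .$$
The map $\Phi$ preserves the semidefinite order and is self-adjoint for the trace inner product. For block diagonal $M$,
$$\Phi(M)=\sum_i\big[(y_i^\top My_i)\,x_ix_i^\top+(x_i^\top Mx_i)\,y_iy_i^\top\big]. \tag{7}$$
Thus $D=\Phi(I)$ has blocks $D_{\mathcal X},D_{\mathcal Y}\succ0$, and $\operatorname{tr}D=2T$. We also write
$$A=\begin{pmatrix}U\\V\end{pmatrix},\qquad u_i=U^\top x_i,\qquad v_i=V^\top y_i,\qquad P=S(f).$$

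If $0\preceq K'\preceq K$, $0\preceq G'\preceq G$ and $H\succeq0$, the Schur product theorem gives
$$K'\circ G'\preceq\tfrac\delta rI,\qquad K'\circ G'\circ H\preceq\tfrac\delta r\operatorname{Diag}(H),\qquad \|K'\circ G'\|_2^2\le\tfrac\delta rT. \tag{8}$$
In particular $\|S(\beta)\|_2^2\le2(\delta/r)\|\beta\|^2$.

**Cited results.** Let $M=M_0+\sum_j\xi_jM_j$ have dimensions at most $d$, where the $\xi_j$ are independent standard Gaussians. Set
$$\sigma_1^2=\Big\|\sum_{j\ge1}M_jM_j^\top\Big\|,\qquad \sigma_2^2=\Big\|\sum_{j\ge1}M_j^\top M_j\Big\|,\qquad v=\sup_{\|\beta\|=1}\Big\|\sum_{j\ge1}\beta_jM_j\Big\|_2,$$
and $\sigma=\max(\sigma_1,\sigma_2)$. Let $\ell_j$ be the creation operators on the full Fock space with vacuum $\omega$, so that $\ell_i^*\ell_j=1_{i=j}$ and $\ell_j^*\omega=0$. The free model is
$$M_{\rm free}=M_0\otimes1+\sum_jM_j\otimes(\ell_j+\ell_j^*).$$
Let $\mathbb E_\omega$ denote compression to the vectors $b\otimes\omega$. For a universal $c$, put $\Delta=c(\sqrt{\sigma v}\log^{3/4}d+vz)$. Bandeira et al. (2023, Theorem 2.1, Corollary 2.2, Lemma 2.5 and Theorem 2.8) prove the following.

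* **(F1)** If all coefficients are symmetric, then with probability at least $1-e^{-z^2}$ every eigenvalue of $M$ is within $\Delta$ of the spectrum of $M_{\rm free}$.
* **(F2)** If $M_0=0$, then with probability at least $1-e^{-z^2}$ we have $\|M\|\le\sigma_1+\sigma_2+\Delta$.
* **(F3)** If all coefficients are symmetric and $\theta>0$, then $\|\mathbb E(\mathrm i\theta+M)^{-1}-\mathbb E_\omega(\mathrm i\theta+M_{\rm free})^{-1}\|\le c\,\sigma^2v^2\theta^{-5}$.

We use these with $\sigma=O(1)$, $v^2=O(\delta\log N)$, $d=N^{O(1)}$ and $z^2=O(\log N)$. Then $\Delta=o(1)$ by (2). In particular they apply to $M_0+S(g)$, for which $\sigma^2\le L$ and $v^2\le2\delta$.

We also use the Gaussian Poincaré inequality and two facts on Gaussian polynomials with values in a Hilbert space (Janson, 1997). In degree two, the $L^p$ norm is at most $cp$ times the $L^2$ norm. A sum of Wick products of degree three has second moment at most $6$ times the squared norm of its coefficient tensor.

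**A factorization.** The free model of $S(g)$ is $S_{\rm free}=\ell+\ell^*$, where $\ell=\sum_iE_i\otimes\ell_i$. We omit "$\otimes1$" from now on. Since $\ell^*M\ell=\Phi(M)$, every $Z\succ0$ satisfies
$$Z^{-1}+\Phi(Z)-S_{\rm free}=(I-Z\ell)^*Z^{-1}(I-Z\ell)\succeq0. \tag{9}$$

## Appendix B. The fixed point and proof of Proposition 3

Let $\phi(z)=z/(1+z)$, which is operator monotone and operator concave on $[0,\infty)$. For $\nu,h\ge0$, consider the equation
$$Q=\phi(\Lambda),\qquad \Lambda=hD+\nu\Phi(Q), \tag{10}$$
in block diagonal matrices $Q\succeq0$. Later, $\nu$ will be a signal-to-noise ratio and $h$ an amount of side information. We write $C=I-Q=(I+\Lambda)^{-1}$, so that $Q=C\Lambda$.

By monotonicity, the iterates of (10) from $I$ decrease to a solution $Q(\nu,h)$. It dominates every block diagonal $Q'$ with $0\preceq Q'\preceq\phi(hD+\nu\Phi(Q'))$. Hence it is the largest solution and is nondecreasing in $\nu$ and $h$. As $h\downarrow0$ it decreases to a solution for $h=0$, which must be $Q(\nu,0)$. Put
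$$p_i=x_i^\top Qx_i,\qquad q_i=y_i^\top Qy_i,\qquad \mathcal E(\nu,h)=\sum_ip_iq_i=\tfrac12\operatorname{tr}Q\Phi(Q),$$
$$\mathcal J(\nu,h)=\tfrac12\log\det(I+\Lambda)+\tfrac\nu4\operatorname{tr}C\Phi(C).$$
By (7), equation (10) at $(\nu,h)=(1,0)$ is equivalent to (3). So $\mathcal R=1-\mathcal E(1,0)/T$, and $r\mathcal J(1,0)$ is the expression for the information in Theorem 2.

**Lemma 7.** *For $h>0$, the function $Q(\nu,h)$ is smooth, and*
$$\partial_h\mathcal J=\tfrac12\operatorname{tr}DC,\qquad \partial_\nu\mathcal J=\tfrac12(T-\mathcal E). \tag{11}$$
*Moreover $\mathcal J(\nu,0)=\frac12\int_0^\nu(T-\mathcal E(\nu',0))\,d\nu'$, and for $0<h\le1$,*
$$\mathcal E(1+h,0)\le\mathcal E(1,h)\le\mathcal E(1,0)+3\sqrt h\,T. \tag{12}$$

**Proof.** Let $h>0$ and let $Q$ be any solution, so that $0\prec Q\prec I$. The derivative of the iteration at $Q$ is the positive map $\mathcal L(M)=\nu C\Phi(M)C$. Since $\Lambda\succeq(\nu+h)\Phi(Q)$ and $C\Lambda C\preceq Q$, we have $\mathcal L(Q)\preceq\frac\nu{\nu+h}Q$. Hence $\mathcal L^j\to0$.

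If $Q'$ is the largest solution, concavity gives $0\preceq Q'-Q\preceq\mathcal L(Q'-Q)$, so $Q'=Q$. The solution is thus unique, and it is smooth by the implicit function theorem. The expression defining $\mathcal J$ is stationary in $Q$ at the solution, which gives (11). Integrating in $\nu$ and letting $h\downarrow0$ gives the formula for $\mathcal J(\nu,0)$.

The first inequality in (12) follows from $(1+h)\Phi(Q)\preceq hD+\Phi(Q)$. For the second, set $\nu=1$ and differentiate in $h$. We have $\dot\Lambda=D+\Phi(\dot Q)\succeq0$ and $\dot Q=C\dot\Lambda C$. Therefore
$$\operatorname{tr}Q\dot\Lambda=\operatorname{tr}QD+\dot{\mathcal E},\qquad \dot{\mathcal E}=\operatorname{tr}\Phi(Q)\dot Q\le\operatorname{tr}\Lambda\dot Q=\operatorname{tr}(Q-Q^2)\dot\Lambda .$$
It follows that $\operatorname{tr}Q^2\dot\Lambda\le\operatorname{tr}QD\le2T$. Using $Q\preceq Q^2/(2\varepsilon)+\varepsilon I/2$, we get
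$$\dot{\mathcal E}\le\operatorname{tr}Q\dot\Lambda\le T/\varepsilon+\tfrac\varepsilon2\operatorname{tr}\dot\Lambda .$$
Integrate over $(0,h]$, use $\operatorname{tr}\Lambda\le4T$, and take $\varepsilon=\sqrt h$. ∎

**Proof of Proposition 3.** Let $\varrho$ be the eigenvalue in question and take $(\nu,h)=(1,0)$. Since $2\mathcal E=\operatorname{tr}\Lambda\phi(\Lambda)$, we have $\mathcal R<1$ exactly when $Q\ne0$.

The families $(x_ix_i^\top)$ and $(y_iy_i^\top)$ have Gram matrices $K\circ K$ and $G\circ G$. By (7), the norm of $\Phi$ on block diagonal matrices with the Frobenius norm is therefore $\sqrt\varrho$. If $Q\ne0$, then $\|Q\|_2<\|\Lambda\|_2\le\sqrt\varrho\,\|Q\|_2$, so $\varrho>1$.

Conversely, let $\varrho>1$, and let $\beta\ge0$ be a Perron eigenvector of $(K\circ K)(G\circ G)$. The matrix
$$M=\sum_i\beta_i\,y_iy_i^\top+\varrho^{-1/2}\sum_i((G\circ G)\beta)_i\,x_ix_i^\top$$
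is nonzero and positive semidefinite, and $\Phi(M)=\sqrt\varrho\,M$. For small $\varepsilon$ we have $\varepsilon M\preceq\phi(\Phi(\varepsilon M))$. Hence $Q\succeq\varepsilon M$. ∎

## Appendix C. Proof of Proposition 6

In this appendix and the next, $h>0$ is fixed, and $Q,C,\Lambda,p,q$ correspond to $(\nu,h)=(1,h)$. We put
$$B=C^{-1}+\Phi(C)=I+(1+h)D .$$
We first bound the signal alone.

**Lemma 8.** *Typically, $\|C^{1/2}PC^{1/2}\|\le(1+h)^{-1}+o(1)$.*

**Proof.** Let $\tilde X$ and $\tilde Y$ be the matrices of the features $C^{1/2}x_i$ and $C^{1/2}y_i$. Their Gram matrices satisfy $\tilde K\preceq K$ and $\tilde G\preceq G$. We must bound the norm of $M=\tilde X^\top\operatorname{Diag}(f)\tilde Y$. Put $\Pi_1=K\circ\tilde K$ and $\Pi_2=G\circ\tilde G$.

*Step 1: a deterministic bound.* Let $\tilde q_i=q_i+hG_{ii}$ and $\tilde p_i=p_i+hK_{ii}$. The user block of $\Lambda$ is $X^\top\operatorname{Diag}(\tilde q)X$. For $H=\operatorname{Diag}(\tilde q)^{1/2}K\operatorname{Diag}(\tilde q)^{1/2}$, it follows that
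$$\phi(H)=\operatorname{Diag}(\tilde q)^{1/2}\tilde K\operatorname{Diag}(\tilde q)^{1/2},\qquad (H\phi(H))_{ii}=(H-\phi(H))_{ii}=\tilde q_ip_i .$$
Let $\mu_a$ be the eigenvalues of $H$. For any symmetric $Z$, written in an eigenbasis of $H$,
$$\operatorname{tr}Z^2H\phi(H)-\operatorname{tr}ZHZ\phi(H)=\tfrac12\sum_{a,b}Z_{ab}^2(\mu_a-\mu_b)(\phi(\mu_a)-\phi(\mu_b))\ge0 .$$
Taking $Z$ diagonal in the original basis gives $H\circ\phi(H)\preceq\operatorname{Diag}(\tilde q_ip_i)$. Equivalently, $\Pi_1\preceq\operatorname{Diag}(p_i/\tilde q_i)$. In the same way $\Pi_2\preceq\operatorname{Diag}(q_i/\tilde p_i)$. Since $\tilde p\ge(1+h)p$ and $\tilde q\ge(1+h)q$,
$$\|\Pi_2^{1/2}\Pi_1\Pi_2^{1/2}\|\le\max_i\frac{p_iq_i}{\tilde p_i\tilde q_i}\le(1+h)^{-2}. \tag{13}$$

*Step 2: the user factors.* Let $M'$ be the vertical stack of the $r$ matrices $\Pi_2^{1/2}\operatorname{Diag}(XU_k)\tilde X$, where $U_k$ is column $k$ of $U$. It is linear in $U$. By (8),
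$$\mathbb EM'M'^\top=I_r\otimes\Pi_2^{1/2}\Pi_1\Pi_2^{1/2},\qquad \mathbb EM'^\top M'=r\,\tilde X^\top(K\circ\Pi_2)\tilde X\preceq\delta LI,$$
$$\|M'\|_2^2=\sum_k(XU_k)^\top(\Pi_2\circ\tilde K)(XU_k)\le\delta L\|U\|_2^2 .$$
The last line gives $v^2\le\delta L$. By (F2) and (13), typically $\|M'\|\le(1+h)^{-1}+o(1)$.

Let $\Theta_{ij}=\langle u_i,u_j\rangle$. Typically we also have $\Theta_{ii}\le c\,rK_{ii}\log N$ for all $i$.

*Step 3: the object factors.* Condition on a value of $U$ with both properties. Then $M$ is linear in $V$. By (8),
$$\mathbb E_VMM^\top=\tilde X^\top(\Theta\circ\Pi_2)\tilde X=M'^\top M',$$
$$\mathbb E_VM^\top M=\tilde Y^\top(\Theta\circ G\circ\tilde K)\tilde Y\preceq(c\,\delta\log N)I,$$
$$\|M\|_2^2=f^\top(\tilde K\circ\tilde G)f\le\frac\delta r\sum_i\Theta_{ii}\|V^\top y_i\|^2\le(c\,\delta\log N)\|V\|_2^2 .$$
A second use of (F2) gives $\|M\|\le\|M'\|+o(1)$ typically. ∎

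**Proof of Proposition 6.** By Lemma 8, the matrix $Z=(C^{-1}-P)^{-1}$ typically satisfies $0\prec Z\preceq cI$. We have $Z=C+CPC+CPZPC$ and $P\preceq\varepsilon I+P^2/\varepsilon$. Hence
$$Z\preceq C+\varepsilon I+(c+\varepsilon^{-1})\,CP^2C .$$

For a fixed vector $b$ in the user block, (8) gives
$$\mathbb E\|Pb\|^2=r\,(Xb)^\top(K\circ G\circ G)(Xb)\le\delta L\|b\|^2 .$$
The same holds in the object block. Since $Pb$ has degree two, typically $\|Pb\|^2\le c\,\delta\log^2N\,\|b\|^2$ for all $2N$ vectors $b=Cx_i$ and $b=Cy_i$. The matrix $CP^2C$ is block diagonal, so (7) yields $\Phi(CP^2C)\preceq(c\,\delta\log^2N)D$. As $\varepsilon$ is arbitrary, typically $\Phi(Z)\preceq\Phi(C)+o(1)I$.

By (9),
$$P+S_{\rm free}\preceq P+Z^{-1}+\Phi(Z)=C^{-1}+\Phi(Z)\preceq B+o(1)I .$$
Apply (F1) to $P-B+S(g)$, conditionally on $P$. This gives $S(t)\preceq B+o(1)I$ typically. As $h$ is arbitrary, $S(t)\preceq I+D+o(1)I$.

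Now apply this bound to the design $(\sqrt s\,x_i,\sqrt s\,y_i)$ and divide by $s$. Typically,
$$S(sf+g)\preceq s^{-1}I+sD+o(1)I. \tag{14}$$
This implies $\|W_{\mathcal X}^{-1/2}X^\top\operatorname{Diag}(sf+g)YW_{\mathcal Y}^{-1/2}\|\le1+o(1)$. The proposition follows from the duality between the trace norm and the operator norm. ∎

## Appendix D. Proof of Theorem 4

### D.1 The resolvent of the noise

By symmetry, (14) also holds with $-f$ in place of $f$. For $s=1$ and for $s=2$, both $g$ and $t$ are convex combinations of $g\pm sf$. So $S(g)$ and $S(t)$ are typically bounded by $I+D$ and by $\frac12I+2D$, up to $o(1)$. Average these two bounds, with weight $\min(h,1)$ on the second. Typically,
$$B-S(g)\succeq c_0I,\qquad B-S(t)\succeq c_0I,\qquad\text{where } c_0=\min(h,1)/4. \tag{15}$$
Let $\chi(z)=1/\max(z,c_0)$ and $\Gamma=\chi(B-S(g))$. Then $\Gamma$ is bounded, and typically equals $(B-S(g))^{-1}$.

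Let $\mathcal T(M)=\Phi(CMC)$. We have $\mathcal T(I)\preceq D\preceq\Lambda/h$ and $\mathcal T(\Lambda)\preceq\Phi(Q)\preceq\Lambda/(1+h)$. Hence
$$\|\mathcal T^j(I)\|\le c\,(1+h)^{-j}. \tag{16}$$
On symmetric block diagonal matrices, define
$$\mathcal K(H)=C\sum_{j\ge0}\mathcal T^j(H)\,C .$$
By (16), $\|\mathcal K(H)\|\le c\|H\|$. The map $\mathcal K$ is the inverse of $M\mapsto C^{-1}MC^{-1}-\Phi(M)$, so it is self-adjoint. Since $C^{-1}QC^{-1}=\Lambda+\Lambda^2$,
$$\mathcal K(\Sigma)=Q,\qquad\text{where }\Sigma=\Lambda^2+hD. \tag{17}$$

**Lemma 9.** *Let $H$ be deterministic, symmetric and block diagonal, with $\|H\|=O(1)$. Then*
$$\|\mathbb E\Gamma-C\|\to0,\qquad \|\mathbb E\,\Gamma H\Gamma-\mathcal K(H)\|\to0 .$$
*The matrix $\mathbb E\,\Gamma H\Gamma$ is block diagonal. Uniformly over unit vectors $b,b'$, the variances of $b^\top\Gamma b'$ and $b^\top\Gamma H\Gamma b'$ are $O(\delta/r)$.*

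**Proof.** A Lipschitz scalar function acts on symmetric matrices as a Lipschitz map for the Frobenius norm. By (8), $\Gamma$ and $\Gamma H\Gamma$ are therefore $O(\sqrt{\delta/r})$-Lipschitz in $g$, and the Poincaré inequality bounds the variances. Replacing $g$ by $-g$ changes the sign of the off-diagonal blocks, so these have mean zero.

For small fixed $\varepsilon\ge0$, put
$$Z_\varepsilon=C-\varepsilon\mathcal K(H),\qquad B_\varepsilon=Z_\varepsilon^{-1}+\Phi(Z_\varepsilon)=B+\varepsilon H+O(\varepsilon^2).$$
We have $\|(C\ell)^j\|^2=\|\mathcal T^j(I)\|$. By (16), $I-C\ell$ has an inverse of norm $O(1)$. Since $\|\ell\|^2\le L$, so does $I-Z_\varepsilon\ell$ for small $\varepsilon$.

The operator $(I-Z_\varepsilon\ell)^*$ fixes every vector $b\otimes\omega$, and hence so does its inverse. By (9), $B_\varepsilon-S_{\rm free}$ has an inverse of norm $O(1)$, and
$$\mathbb E_\omega(B_\varepsilon-S_{\rm free})^{-1}=Z_\varepsilon .$$

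Let $\Gamma_\varepsilon=(B_\varepsilon-S(g))^{-1}$ on the first event in (15), and let $\Gamma_\varepsilon=0$ elsewhere. Its norm is $O(1)$. Adding $\mathrm i\theta$ before inverting changes either of these bounded inverses by $O(\theta)$. So (F3) gives $\|\mathbb E\Gamma_\varepsilon-Z_\varepsilon\|\le c\theta+o(1)$ for every fixed $\theta$, and therefore $\|\mathbb E\Gamma_\varepsilon-Z_\varepsilon\|\to0$.

The case $\varepsilon=0$ is the first claim. For the second, compare the expectation of
$$\Gamma_0-\Gamma_\varepsilon=\varepsilon\,\Gamma_0H\Gamma_0+O(\varepsilon^2)$$
with $Z_0-Z_\varepsilon=\varepsilon\mathcal K(H)$, divide by $\varepsilon$, and let $\varepsilon\to0$. ∎

### D.2 A comparison operator

Let $A'$ be an independent copy of $A$. Define
$$O_h=hDA+(hD)^{1/2}A',\qquad A^\circ=\Gamma\,(O_h+\Phi(Q)A)=\Gamma\,(\Lambda A+(hD)^{1/2}A').$$
Let $U^\circ,V^\circ$ be the two blocks of $A^\circ$, and let $F^\circ=U^\circ V^{\circ\top}$.

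**Lemma 10.** *The following hold up to errors $o(rT)$.*

1. $\mathbb E\|A^\circ\|_2^2=r\operatorname{tr}Q$.
2. $\mathbb E\langle A^\circ,DA^\circ\rangle=\mathbb E\langle A^\circ,DA\rangle=r\operatorname{tr}DQ$, *and* $\mathbb E\langle A^\circ,O_h\rangle=2hrT$.
3. $\mathbb E\|f_{F^\circ}\|^2=r\,\mathcal E(1,h)$.
4. $\mathbb E\|(B-S(t))A^\circ-O_h\|_2^2=0$.

**Proof.** Given $g$, the pairs $(a,a^\circ)$ of corresponding columns of $A$ and $A^\circ$ are independent and Gaussian. Their covariances are
$$M_1=\mathbb E[a^\circ a^\top\mid g]=\Gamma\Lambda,\qquad M_2=\mathbb E[a^\circ a^{\circ\top}\mid g]=\Gamma\Sigma\Gamma .$$
Both matrices are bounded. By Lemma 9 and (17), for $j=1,2$ and uniformly over unit vectors $b,b'$,
$$\mathbb E\,|b^\top(M_j-Q)b'|^2\to0. \tag{18}$$

*Item 1.* Since $\operatorname{tr}\Sigma=O(T)$, Lemma 9 gives
$$\mathbb E\operatorname{tr}M_2=\mathbb E\operatorname{tr}\Sigma\Gamma^2=\operatorname{tr}\Sigma\mathcal K(I)+o(T).$$
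By self-adjointness, $\operatorname{tr}\Sigma\mathcal K(I)=\operatorname{tr}\mathcal K(\Sigma)=\operatorname{tr}Q$.

*Item 2.* The first two expectations follow from (18) and $\operatorname{tr}D=2T$. The third equals $rh\,\mathbb E\operatorname{tr}\Gamma(I+\Lambda)D$, and $C(I+\Lambda)=I$.

*Item 3.* Given $g$, the second moment of $x_i^\top F^\circ y_i$ is
$$r\,(x_i^\top M_2x_i)(y_i^\top M_2y_i)+r(r+1)\,(x_i^\top M_2y_i)^2 .$$
By (18), the first term has mean $rp_iq_i+o(rK_{ii}G_{ii})$. By Lemma 9, $x_i^\top M_2y_i$ is centered with variance $O(\delta K_{ii}G_{ii}/r)$. Sum over $i$.

*Item 4.* Typically $(B-S(t))A^\circ-O_h=\Phi(Q)A-PA^\circ$. Consider the user block of column $k$; the object block is symmetric. With $w_i=y_i^\top A^\circ_k$, this block of $PA^\circ-\Phi(Q)A$ is
$$\sum_i\Big(\sum_{l=1}^ru_{il}v_{il}w_i-q_iu_{ik}\Big)x_i .$$
Given $g$, its decomposition into Wick products is
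$$\sum_ie_i\,u_{ik}\,x_i+\sum_ie_i'\,v_{ik}\,x_i+\sum_{i,l}{:}u_{il}v_{il}w_i{:}\;x_i,$$
where $e_i=y_i^\top(M_1-Q)y_i$ and $e_i'=y_i^\top M_1x_i$. We bound the three second moments. By (18), the first is
$$\sum_{i,j}K_{ij}^2\,\mathbb Ee_ie_j\le o(1)\sum_{i,j}K_{ij}^2G_{ii}G_{jj}=o(1)\|D_{\mathcal X}\|_2^2=o(T).$$
By (8), the second is $\mathbb E\,e'^\top(K\circ G)e'=O(\delta T)$. With $G'_{ij}=y_i^\top M_2y_j$, the third is at most
$$6r\,\mathbb E\sum_{i,j}(K\circ G\circ K\circ G')_{ij}\le6\delta\,\mathbb E\sum_iK_{ii}G'_{ii}=O(\delta T),$$
again by (8). Summing over the $r$ columns proves the claim. ∎

**Proof of Theorem 4.** Let $W=(1-\gamma)^{-1}I+(1-\gamma)D$. Then
$$2\,\Omega_{1-\gamma}(F^\circ)\le\langle A^\circ,WA^\circ\rangle,\qquad 2\langle t,f_{F^\circ}\rangle=\langle A^\circ,S(t)A^\circ\rangle .$$
For $\gamma\le1/2$ we have $(1+\gamma^2)W\preceq B+\gamma(I-D)+\gamma^2(4I+D)$. Therefore
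$$J(F^\circ)\le\|f_{F^\circ}\|^2+\frac1\gamma\langle A^\circ,(B-S(t))A^\circ\rangle+\langle A^\circ,(I-D)A^\circ\rangle+\gamma\langle A^\circ,(4I+D)A^\circ\rangle .$$
Note that $\operatorname{tr}Q\le\operatorname{tr}\Lambda\le2(1+h)T$. Lemma 10 and the Cauchy–Schwarz inequality give
$$\frac{\mathbb EJ(F^\circ)}r\le\mathcal E(1,h)+\frac{2hT}\gamma+\operatorname{tr}Q(I-D)+\gamma(10+8h)T+o(T).$$

We have $Q=\Lambda-Q\Lambda$, $\operatorname{tr}\Lambda=2hT+\operatorname{tr}DQ$, and $\operatorname{tr}Q\Lambda\ge2\mathcal E(1,h)$. Hence
$$\operatorname{tr}Q(I-D)\le2hT-2\mathcal E(1,h).$$
Since $\mathcal E(1,h)\ge\mathcal E(1,0)$, we obtain
$$\frac{\mathbb E[\|f\|^2+J(F^\circ)]}{rT}\le\mathcal R+10\gamma+h\Big(\frac2\gamma+6\Big)+o(1).$$

Inequality (6) is typical, and $J(\hat F_\gamma)\le J(F^\circ)$. The atypical event is negligible, because $J(\hat F_\gamma)\le J(0)=0$ always gives $\|f_{\hat F_\gamma}\|\le2\|t\|/\gamma$. As $h>0$ is arbitrary, the theorem follows. ∎

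## Appendix E. Proof of Theorem 2

Let $t_\nu=\sqrt\nu f+g$, and let $\mathcal I(\nu,h)$ be the mutual information between $A$ and $(t_\nu,O_h)$. Let
$$\operatorname{mmse}(\nu)=\mathbb E\|f-\mathbb E[f\mid t_\nu]\|^2,$$
which is nonincreasing. In a Gaussian channel, the derivative of the information in the signal-to-noise ratio is half the minimum mean squared error (Guo et al., 2005). Thus
$$\partial_\nu\mathcal I(\nu,0)=\tfrac12\operatorname{mmse}(\nu),\qquad \partial_h\mathcal I(\nu,h)=\tfrac12\,\mathbb E\big\|D^{1/2}(A-\mathbb E[A\mid t_\nu,O_h])\big\|_2^2. \tag{19}$$
Both derivatives lie in $[0,rT]$. By dominated convergence, pointwise upper bounds on them with errors $o(rT)$ can be integrated over bounded intervals.

Multiplying all features by $\nu^{1/4}$ turns $t$ into $t_\nu$ and $\Phi$ into $\nu\Phi$, and it preserves (2). The results of Appendix D, used with $h/\nu$ in place of $h$, therefore apply at every fixed $\nu>0$.

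*Step 1: an upper bound on the information.* Theorem 4 with arbitrary $\gamma$ gives
$$\operatorname{mmse}(\nu)\le r\,(T-\mathcal E(\nu,0))+o(rT). \tag{20}$$
By (19) and Lemma 7, $\mathcal I(\nu,0)\le r\mathcal J(\nu,0)+o(rT)$.

*Step 2: the effect of side information.* At $\nu=1$, consider $\hat A=\chi(B-S(t))\,O_h$, which is a function of $(t,O_h)$. By (15) and item 4 of Lemma 10, $\mathbb E\|\hat A-A^\circ\|_2^2=o(rT)$. Item 2 then gives
$$\mathbb E\|D^{1/2}(A-\hat A)\|_2^2=r\operatorname{tr}DC+o(rT).$$
The conditional mean does at least as well. By (11), (19) and rescaling, $\partial_h\mathcal I\le r\,\partial_h\mathcal J+o(rT)$ for all fixed $\nu,h>0$. Integrating in $h$,
$$\mathcal I(\nu,0)-r\mathcal J(\nu,0)\ge\mathcal I(\nu,h)-r\mathcal J(\nu,h)-o(rT). \tag{21}$$

*Step 3: strong side information.* Given $O_h$, the matrices $U$ and $V$ are independent and Gaussian, and each column of $A$ has covariance $C_0=(I+hD)^{-1}$. Denote conditional means given $O_h$ by bars. Then
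$$\bar f_i=\langle\bar u_i,\bar v_i\rangle,\qquad \mathbb E\|f-\bar f\|^2=r\,(T-\mathcal E(0,h)),\qquad \mathcal I(0,h)=r\mathcal J(0,h).$$
Let $\kappa$ be the Kullback–Leibler divergence of the law of $t_\nu$ given $O_h$ from $\mathcal N(\sqrt\nu\bar f,I)$, averaged over $O_h$. The chain rule gives
$$\mathcal I(\nu,h)=r\mathcal J(0,h)+\frac{\nu r}2(T-\mathcal E(0,h))-\kappa\ \ge\ r\mathcal J(\nu,h)-\kappa. \tag{22}$$
The inequality uses (11) and the monotonicity of $\mathcal E$ in $\nu$.

To bound $\kappa$, split the noise into two independent parts $g',g''$ of variance $1/2$, and write
$$(t_\nu-\sqrt\nu\bar f)_i=\big(\sqrt\nu\langle u_i-\bar u_i,v_i\rangle+g_i'\big)+\big(\sqrt\nu\langle\bar u_i,v_i-\bar v_i\rangle+g_i''\big).$$
Put $K^0_{ij}=x_i^\top C_0x_j$ and $G^0_{ij}=y_i^\top C_0y_j$, and define
$$\Sigma'_{ij}=K^0_{ij}\langle v_i,v_j\rangle,\qquad \Sigma''_{ij}=G^0_{ij}\langle\bar u_i,\bar u_j\rangle .$$
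Given $O_h$, the second summand has law $\mathcal N(0,\frac12I+\nu\Sigma'')$. Given $(O_h,V,g'')$, the first has law $\mathcal N(0,\frac12I+\nu\Sigma')$. For $M\succeq0$, the divergence of $\mathcal N(0,\frac12I+M)$ from $\mathcal N(0,\frac12I)$ is at most $\|M\|_2^2$. Data processing, the chain rule and convexity therefore give
$$\kappa\le\nu^2\,\mathbb E\big(\|\Sigma'\|_2^2+\|\Sigma''\|_2^2\big).$$

Since $\mathbb E\langle v_i,v_j\rangle^2=rG_{ii}G_{jj}+r(r+1)G_{ij}^2$, (8) yields
$$\mathbb E\|\Sigma'\|_2^2=r\operatorname{tr}\big[D_{\mathcal X}^2(I+hD_{\mathcal X})^{-2}\big]+r(r+1)\|K^0\circ G\|_2^2\le rT\,(h^{-1}+2\delta).$$
The same bound holds for $\Sigma''$, because each factor of $\bar u$ has covariance at most $K$. Hence $\kappa\le2\nu^2rT(h^{-1}+2\delta)$.

Combine this with (21) and (22), and take $h$ arbitrarily large. Together with Step 1, we obtain for every fixed $\nu>0$
$$\mathcal I(\nu,0)=r\mathcal J(\nu,0)+o(rT).$$
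The case $\nu=1$ is the second claim of the theorem.

*Step 4: the risk.* Fix $h\in(0,1]$. By (19), monotonicity and Lemma 7,
$$\begin{aligned}\operatorname{mmse}(1)&\ge\frac2h\big(\mathcal I(1+h,0)-\mathcal I(1,0)\big)\\&\ge r\,(T-\mathcal E(1+h,0))-o(rT)\ \ge\ rT\big(\mathcal R-3\sqrt h-o(1)\big).\end{aligned}$$
As $h$ is arbitrary, this matches (20). ∎

## Appendix F. Proof of Corollary 5

Let $T_{\mathcal S}=\sum_{i\in\mathcal S}K_{ii}G_{ii}$. Each term is at most $\delta$. By Chernoff's bound, typically $T_{\mathcal S}=(\pi+o(1))T$ and $|\mathcal S|\ge\pi N/2$. Deleting pairs cannot increase $\|D\|$ or $\delta$. Theorems 2 and 4 hold along every sequence satisfying (2), so they hold uniformly over these training designs.

*Lower bound.* Let $e_i(\mathcal S)$ be the minimum mean squared error for $f_i$ given the ratings in $\mathcal S$. An extra rating cannot increase it. Hence
$$\frac1{1-\pi}\mathbb E\sum_{i\notin\mathcal S}e_i(\mathcal S)=\sum_i\mathbb E\,e_i(\mathcal S\setminus\{i\})\ge\sum_i\mathbb E\,e_i(\mathcal S\cup\{i\})=\frac1\pi\mathbb E\sum_{i\in\mathcal S}e_i(\mathcal S).$$
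By Theorem 2, the right side is $rT(\mathbb E\mathcal R_{\mathcal S}+o(1))$.

*Upper bound.* Let $b=\delta^{1/2}\log^{3/2}N$, and let $[\,\cdot\,]_b$ denote clipping to $[-b,b]$. Each $f_i$ has degree two and variance at most $\delta$, so typically $\max_i|f_i|\le b$. On this event clipping cannot increase a loss.

Extend the fitted operator by zero outside the training spans. Inequality (6) and $J(\hat F_\gamma)\le0$ give, typically,
$$\|\hat F_\gamma\|_1\le\Omega_{1-\gamma}(\hat F_\gamma)\le\|f\|^2/\gamma .$$

Condition on $f$ with $\max_i|f_i|\le b$. The function $\psi_i(z)=([z]_b-f_i)^2-f_i^2$ is $4b$-Lipschitz and vanishes at zero. Let $\epsilon_i$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$\mathbb E_{\mathcal S}\sup_{\|F\|_1\le\|f\|^2/\gamma}\ \sum_i(\pi-1_{i\in\mathcal S})\,\psi_i(x_i^\top Fy_i)\le c\,b\,\|f\|^2\ \mathbb E\Big\|\sum_i\epsilon_ix_iy_i^\top\Big\| .$$
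By the matrix Khintchine inequality, the last expectation is at most $\sqrt{2L\log(2N)}$ (Tropp, 2015, Theorem 4.1.1). Since $b\sqrt{\log N}\to0$, the right side has mean $o(rT)$.

Divided by $\pi(1-\pi)$, the sum on the left equals
$$\frac1{1-\pi}\sum_{i\notin\mathcal S}\psi_i-\frac1\pi\sum_{i\in\mathcal S}\psi_i .$$
The terms $f_i^2$ cancel in expectation. So the normalized test risk of the clipped estimator exceeds its normalized training risk by at most $o(1)$. Theorem 4 bounds the latter by $\mathbb E\mathcal R_{\mathcal S}+10\gamma+o(1)$. As $\gamma$ is arbitrary, both claims follow. ∎

## References

J. Abernethy, F. Bach, T. Evgeniou, and J.-P. Vert. A new approach to collaborative filtering: Operator estimation with spectral regularization. *J. Mach. Learn. Res.*, 10:803–826, 2009.

A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 234:419–487, 2023.

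A. S. Bandeira, G. Cipolloni, D. Schröder, and R. van Handel. Matrix concentration inequalities and free probability II. Two-sided bounds and applications. Preprint, 2024.

J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur, and L. Zdeborová. Mutual information for symmetric rank-one matrix estimation: A proof of the replica formula. In *NIPS*, 2016.

J. K. Behne and G. Reeves. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. In *AISTATS*, 2022.

Y. Deshpande and A. Montanari. Information-theoretically optimal sparse PCA. In *ISIT*, 2014.

R. Foygel, R. Salakhutdinov, O. Shamir, and N. Srebro. Learning with the weighted trace-norm under arbitrary sampling distributions. In *NIPS*, 2011.

M. Gavish and D. L. Donoho. Optimal shrinkage of singular values. *IEEE Trans. Inf. Theory*, 63, 2017.

A. Guionnet, J. Ko, F. Krzakala, and L. Zdeborová. Low-rank matrix estimation with inhomogeneous noise. Preprint, 2022.

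D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51:1261–1282, 2005.

M. Hardt, R. Meka, P. Raghavendra, and B. Weitz. Computational limits for matrix completion. In *COLT*, 2014.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

A. Ledent, R. Alves, Y. Lei, and M. Kloft. Fine-grained generalization analysis of inductive matrix completion. In *NeurIPS*, 2021.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 121:453–486, 1999.

M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Relat. Fields*, 173, 2019.

P. Mergny, J. Ko, and F. Krzakala. Spectral phase transition and optimal PCA in block-structured spiked models. In *ICML*, 2024.

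L. Miolane. Fundamental limits of low-rank matrix estimation: The non-symmetric case. Preprint, 2017.

A. Pak, J. Ko, and F. Krzakala. Optimal algorithms for the inhomogeneous spiked Wigner model. In *NeurIPS*, 2023.

F. Pourkamali, J. Barbier, and N. Macris. Matrix inference in growing rank regimes. *IEEE Trans. Inf. Theory*, 70, 2024.

R. Salakhutdinov and N. Srebro. Collaborative filtering in a non-uniform world: Learning with the weighted trace norm. In *NIPS*, 2010.

N. Srebro, J. D. M. Rennie, and T. S. Jaakkola. Maximum-margin matrix factorization. In *NIPS 17*, 2005.

J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015.

Y. Zhang and M. Mondelli. Matrix denoising with doubly heteroscedastic noise: Fundamental limits and optimal spectral methods. In *NeurIPS*, 2024.

T. Zhou, H. Shan, A. Banerjee, and G. Sapiro. Kernelized probabilistic matrix factorization: Exploiting graphs and side information. In *SDM*, 2012.
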